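# Valid extremal sets for increment-based estimation of Hüsler-Reiss distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter matrix of a Hüsler-Reiss distribution is often estimated by selecting extreme observations and treating their increments as a Gaussian sample. We determine all definitions of "extreme" for which this procedure is Fisher consistent at every parameter matrix. For the likelihood estimator, the risk functional must be a multiple of the sum of the components plus antisymmetric functions of pairs. For the variance-based estimator, it must be a weighted geometric mean or depend on two components only; the latter case contains an infinite-dimensional family of further solutions. The mean-based estimator is classified as well. Only the value of a single component serves two of the three estimators. The likelihood result follows from a completeness theorem: a spectral density lies in the closed linear span of the Hüsler-Reiss densities if and only if its bivariate margins are exchangeable. For positive analytic risk functionals and almost all configurations of three or more sites, the same classifications are forced by the two-parameter family of fractal Brown-Resnick processes.

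## 1. Introduction

A multivariate peaks-over-threshold analysis starts by declaring some observations extreme. Common rules require that the sum of the components be large (Coles and Tawn, 1991), that at least one component be large (Rootzén and Tajvidi, 2006), or that some other homogeneous *risk functional* be large (Dombry and Ribatet, 2015). The rule changes the distribution of the selected data, and inference usually has to correct for this. For the model of Hüsler and Reiss (1989), the correction is a multivariate Gaussian integral. It is either computed numerically (Wadsworth and Tawn, 2014) or avoided by giving up the likelihood (de Fondeville and Davison, 2018).

Engelke, Malinowski, Kabluchko and Schlather (2015) found rules that need no correction. Given that one fixed component is large, the increments with respect to this component are asymptotically Gaussian. This yields a likelihood estimator, a variance-based estimator and a mean-based estimator. They also noticed that conditioning on a large sum leads to the same likelihood estimator, although the increments are then no longer Gaussian. It is natural to ask for which other rules these three formulas remain correct.

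Some sufficient conditions are known. Linear risk functionals have a parameter-free exceedance rate, by the moment constraints on the spectral measure (Coles and Tawn, 1991). The variance-based estimator, which underlies the extremal variogram of Engelke and Volgushev (2022), was extended by Hentschel, Röttger, Segers and Engelke (2026) to half-spaces on the logarithmic scale, that is, to weighted geometric means. We know of no converse to either statement.

A converse does not follow from the completeness of exponential families (Lehmann and Scheffé, 1950). The extended model of Ho and Dombry (2019) is a full exponential family, but standardized margins tie the mean of the increments to their variance. The question thus resembles the search for similar regions in incomplete families (Wijsman, 1958; Linnik, 1968). One source of incompleteness is familiar: bivariate Hüsler-Reiss distributions are exchangeable. In option pricing, the corresponding property of the lognormal law is called put-call symmetry (Carr and Lee, 2009; Molchanov and Schmutz, 2011).

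In this paper we show that this symmetry of pairs is the only source of incompleteness, in every dimension. We then classify the Borel extremal sets that make each of the three estimators Fisher consistent at all parameter matrices. No smoothness, convexity or monotonicity is assumed. The likelihood estimator admits many non-linear rules, but the sum is the only symmetric one. The condition for the variance-based estimator is a non-linear equation. It has many solutions involving two components, and only the geometric means once a third component is involved.

Section 2 introduces extremal sets and the estimators. Section 3 contains the classifications, their consequences and the results for Brown-Resnick processes. Section 4 discusses their scope. The proofs are collected in the Appendix.

## 2. Hüsler-Reiss distributions and extremal sets

### 2.1 Hüsler-Reiss distributions

Let $k\ge1$. Denote by $\mathcal D$ the open convex cone of symmetric, strictly conditionally negative definite matrices $\Gamma=(\Gamma_{ij})_{0\le i,j\le k}$ with zero diagonal. In the notation of Engelke et al. (2015), $\Gamma=4\Lambda$. Put
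$$M_i=-\Gamma_{0i}/2,\qquad \Sigma_{ij}=(\Gamma_{0i}+\Gamma_{0j}-\Gamma_{ij})/2,\qquad 1\le i,j\le k.$$
Let $\phi_\Gamma$ be the density of $\mathcal N(M,\Sigma)$, and let $W=(0,W_1,\dots,W_k)$, where $(W_1,\dots,W_k)$ has density $\phi_\Gamma$. The Hüsler-Reiss distribution with standard Gumbel margins has exponent measure
$$\mu_\Gamma(A)=\int_{\mathbb R}\mathbb P(W+u\mathbf 1\in A)\,e^{-u}\,du .$$
For $p\in\mathbb C^{k+1}$ with $\sum_i p_i=1$, the Gaussian moment generating function gives
$$\mathbb E\,e^{p^\top W}=\exp\Big(-\frac12\sum_{i<j}\Gamma_{ij}p_ip_j\Big).\tag{1}$$

### 2.2 Extremal sets and their profiles

An *extremal set* is a Borel set $A\subset\mathbb R^{k+1}$ of positive Lebesgue measure on which $\max_i x_i$ is bounded below. Its *profile* is
$$f(x)=\int_{\mathbb R}1_A(x+u\mathbf 1)\,e^{-u}\,du .$$
The profile belongs to the space $\mathcal H$ of measurable functions satisfying
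$$f(x+u\mathbf 1)=e^uf(x),\qquad |f(x)|\le Ce^{\max_i x_i}$$
for some constant $C$. Functions that agree almost everywhere are identified.

Every non-negative, non-zero $f\in\mathcal H$ is the profile of $\{f>1\}$. In particular, if $A$ is the exceedance set of a homogeneous risk functional $r$ on the Fréchet scale $y_i=e^{x_i}$, then $f(x)=r(y)$.

Under the normalized restriction of $\mu_\Gamma$ to $A$, the increments $z=(x_1-x_0,\dots,x_k-x_0)$ have distribution
$$Q_{A,\Gamma}(dz)=\frac{f(0,z)\,\phi_\Gamma(z)}{\mu_\Gamma(A)}\,dz,\qquad \mu_\Gamma(A)=\mathbb Ef(W).\tag{2}$$
For a continuity set $A$ and standardized data in the max-domain of attraction, this is the limit law of the increments of the observations in $A+u\mathbf 1$ as $u\to\infty$ (Engelke et al., 2015). Since (2) depends on $A$ only through $f$, we state our results in terms of profiles.

A *pair term* is an element of $\mathcal H$ of the form
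$$[g]_{ij}(x)=e^{(x_i+x_j)/2}\,g(x_j-x_i),\qquad |g(z)|\le Ce^{|z|/2},\quad i\ne j.$$
It is *odd* if $g$ is odd, that is, if it changes sign when $x_i$ and $x_j$ are exchanged. An example is $e^{x_j}-e^{x_i}$.

Write $n_\tau$ for the density of $\mathcal N(0,\tau)$. After tilting by $e^{(W_i+W_j)/2}$, the difference $W_j-W_i$ is centered normal with variance $\Gamma_{ij}$. Hence
$$\mathbb E\,[g]_{ij}(x+W)=e^{-\tau/8}\,[g*n_\tau]_{ij}(x),\qquad \tau=\Gamma_{ij}.\tag{3}$$

### 2.3 Estimators

Let the selected increments $z^{(1)},\dots,z^{(N)}$ have empirical mean $\hat m$ and covariance matrix $\hat S$. We consider three estimators of Engelke et al. (2015).

- The *likelihood estimator* maximizes $\sum_j\log\phi_\Gamma(z^{(j)})$ over $\mathcal D$. Their spectral estimator is the same function of the increments.
- The *variance-based estimator* solves $\Sigma(\Gamma)=\hat S$.
- The *mean-based estimator* of $(\Gamma_{01},\dots,\Gamma_{0k})$ is $-2\hat m$.

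An estimator is *Fisher consistent at* $\Gamma$ if it returns the true value when the empirical distribution is replaced by $Q_{A,\Gamma}$. For the likelihood estimator, we require the maximizer to be unique. We call $A$ *valid* for an estimator if the estimator is Fisher consistent at every $\Gamma\in\mathcal D$.

**Remark 2.1.** Validity implies consistency whenever $(\hat m,\hat S)$ converges to the mean and covariance of $Q_{A,\Gamma}$. For the likelihood estimator, note that the averaged criterion is a continuous function of $(\Gamma,\hat m,\hat S)$. It tends to $-\infty$ as $\Gamma$ leaves the compact subsets of $\mathcal D$, locally uniformly in $\hat m$ and positive definite $\hat S$.

## 3. Valid extremal sets

Asking for Fisher consistency on a small region of $\mathcal D$ would lead to the same notion.

**Proposition 3.1.** *If an extremal set is not valid for one of the three estimators, then this estimator is Fisher consistent only on a Lebesgue null subset of $\mathcal D$.*

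### 3.1 Inference based on the likelihood

We first describe all linear identities shared by the Hüsler-Reiss exponent measures.

**Theorem 3.2.** *A function $f\in\mathcal H$ satisfies $\mathbb Ef(W)=0$ for all $\Gamma\in\mathcal D$ if and only if it is a sum of odd pair terms.*

**Corollary 3.3.** *A spectral density on the unit simplex is an $L_1$-limit of linear combinations of Hüsler-Reiss spectral densities if and only if all bivariate margins of its max-stable distribution are exchangeable.*

The coefficients may have either sign. For instance, the symmetric logistic density lies in this span. Thus, no bounded statistic of a single angular observation has mean zero under all Hüsler-Reiss models and non-zero mean under a symmetric logistic one.

**Theorem 3.4.** *For an extremal set $A$ with profile $f$, the following are equivalent.*

1. *$A$ is valid for the likelihood estimator.*
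2. *$\mu_\Gamma(A)$ does not depend on $\Gamma\in\mathcal D$.*
3. *There are $c>0$ and odd pair terms such that*
$$f(x)=c\sum_{i=0}^k e^{x_i}+\sum_{i<j}[g_{ij}]_{ij}(x).$$

Weighted sums are included, since $e^{x_j}-e^{x_i}$ is odd. Non-linear examples on the Fréchet scale are
$$r(y)=(y_0+y_1)\,1\{y_1>y_0\}\tag{4}$$
and
$$r(y)=\sum_i y_i+\frac1{2k}\sum_{i<j}\big\{(y_j-2y_i)_+-(y_i-2y_j)_+\big\}.$$
The second one is continuous and non-decreasing in every component.

For a valid set, the estimator is the exact maximum likelihood estimator in the family $\{Q_{A,\Gamma}\}$. Let $I_A(\Gamma)$ be the Fisher information of this family, and let $I_i(\Gamma)$ be the information for the set $\{x_i>0\}$. Define
$$q_i(\Gamma)=\frac{\partial}{\partial x_i}\log\mu_\Gamma(A-x)\Big|_{x=0},\qquad i=0,\dots,k.\tag{5}$$
These numbers sum to one.

**Proposition 3.5.** *If $A$ is valid for the likelihood estimator, then $I_A(\Gamma)=\sum_iq_i(\Gamma)I_i(\Gamma)$. If the profile is also non-decreasing in every component, then all $q_i(\Gamma)$ are non-negative.*

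At any given $\Gamma$, a monotone valid rule is therefore exactly as informative per selected observation as the weighted sum with weights $q_i(\Gamma)$. Without monotonicity, negative weights occur. The rule (4) has $q_1=1/2+\mathbb E|W_1|/\Gamma_{01}>1$.

### 3.2 Inference based on moments of the increments

For a pair term $[g]_{ij}$ and $\tau>0$, put
$$a(\tau)=\int g(z)\,n_\tau(z)\,dz,\qquad b(\tau)=\frac1\tau\int z\,g(z)\,n_\tau(z)\,dz.\tag{6}$$

**Theorem 3.6.** *An extremal set with profile $f$ is valid for the variance-based estimator if and only if one of the following holds.*

1. *$f(x)=c\,e^{v^\top x}$ for some $c>0$ and some probability vector $v$.*
2. *$f$ is a single pair term $[g]_{ij}$, and $(a^2)'=b^2$ on $(0,\infty)$.*

In the first case the increments are Gaussian. So, for a rule that depends on at least three components, having the correct covariance at every $\Gamma$ forces normality. For two components this is false, and the odd part of $g$ can be chosen from an infinite-dimensional class.

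**Proposition 3.7.** *Let $\nu$ be a signed measure on $(0,\infty)$ with total variation $\|\nu\|<1/\sqrt2$. There is a bounded, positive function $g$ with odd part $\int\sin(\xi z)\,\nu(d\xi)$ that satisfies $(a^2)'=b^2$.*

For $\nu=\varepsilon\delta_1$, the construction gives
$$g(z)=\varepsilon\sin z+\sum_{n=0}^\infty\binom{1/2}{n}(-\varepsilon^2)^n\cos(\sqrt{2n}\,z).$$
The density proportional to $g(z)e^{-z^2/(2\tau)}$ then has variance exactly $\tau$ for every $\tau>0$. For small $\varepsilon$ we have $|g'|\le g/2$, so the corresponding risk functional is monotone.

**Theorem 3.8.** *An extremal set with profile $f$ is valid for the mean-based estimator if and only if*
$$f=\sum_{i=1}^k[\psi_i-2\psi_i']_{0i},$$
*where each $\psi_i$ is odd and locally absolutely continuous, with $|\psi_i(z)|+|\psi_i'(z)|\le Ce^{|z|/2}$.*

### 3.3 Comparison of the three classes

**Corollary 3.9.** *Let $A$ be an extremal set with profile $f$.*

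1. *$A$ is valid for at least two of the three estimators if and only if $f(x)=ce^{x_i}$ for some $i$ and $c>0$. If the mean-based estimator is one of them, then $i=0$.*
2. *Let $f$ be invariant under permutations of the components. Then $A$ is valid for the likelihood estimator if and only if $f\propto\sum_ie^{x_i}$, and for the variance-based estimator if and only if $f\propto\exp\{\sum_ix_i/(k+1)\}$.*
3. *If $\min_ix_i$ is bounded below on $A$, then $A$ is valid for none of the three estimators.*

The first two parts characterize the single-component rule and the sum rule of Engelke et al. (2015). The third concerns a known weakness of uncensored estimators, namely their sensitivity to components that are not extreme (Huser, Davison and Genton, 2016). For these three estimators, no selection of events in which all components are large preserves validity.

### 3.4 Brown-Resnick processes

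At distinct sites $t_0,\dots,t_k\in\mathbb R^d$, the Brown-Resnick process with variogram $\gamma$ has a Hüsler-Reiss distribution with $\Gamma_{ij}=\gamma(t_i-t_j)$ (Kabluchko, Schlather and de Haan, 2009). The standard parametric choice is the fractal family
$$\gamma(h)=\|h/s\|^\alpha,\qquad \alpha\in(0,2),\quad s>0.\tag{7}$$
Since it has only two parameters, one might expect it to admit many more rules.

Put $d_{ij}=\|t_i-t_j\|$. We call the sites *generic* if $\prod_{i<j}d_{ij}^{\,n_{ij}}\ne1$ for every non-zero family of integers $n_{ij}$ with sum zero. Almost all configurations are generic. Indeed, the square of each product is a rational function of the sites, and it is not constant, as one sees by merging two sites with $n_{ij}\neq0$.

**Theorem 3.10.** *Let $k\ge2$, let $A$ be an extremal set, and fix one of the three estimators. Each of the following conditions implies that $A$ is valid for it.*

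1. *The distances $d_{ij}$, $i<j$, are distinct, and the estimator is Fisher consistent for all finite sums of variograms of the form (7).*
2. *The sites are generic, the profile is positive and real analytic on $\mathbb R^{k+1}$, and the estimator is Fisher consistent in the model (7) for a set of $(\alpha,s)$ of positive Lebesgue measure.*

*In condition 2, the likelihood estimator may be replaced by its parametric version, which maximizes over $(\alpha,s)$ only.*

**Remark 3.11.** Some condition on the sites is needed. Take the sites $0,1,2$ on the line, $v=(4,4,1)/9$ and $w=(2,5,2)/9$. Then $v_0v_1+v_1v_2=w_0w_1+w_1w_2$ and $v_0v_2=w_0w_2$. By (1), the positive analytic profile
$$f(x)=e^{x_0}+e^{x_1}+e^{x_2}+e^{v^\top x}-e^{w^\top x}$$
has $\mathbb Ef(W)=3$ for every variogram. As in the proof of Proposition 3.1, the parametric likelihood estimator is Fisher consistent. However, $\partial_0\partial_1\partial_2f\neq0$, so $f$ is not of the form in Theorem 3.4.

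## 4. Discussion

The three estimators are usually presented as alternative ways of processing the same exceedances. The classifications show that this is a special feature of conditioning on one component. For any other profile at most one of them is valid. Among symmetric profiles, the likelihood estimator requires the arithmetic mean on the Fréchet scale and the variance-based estimator requires the geometric mean. Other rules can still be used, but the estimators must then be corrected.

All results concern the limit model with standardized margins. They do not compare the bias of valid rules at a finite threshold, where the non-linear rules of Theorem 3.4 may differ from weighted sums. We also leave open whether analyticity can be dropped from the second part of Theorem 3.10, and how to describe the larger classes that arise on regular grids.

## Appendix

For $f\in\mathcal H$, let
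$$F(\Gamma,x)=\mathbb Ef(x+W)=e^{x_0}\int f(0,z)\,\phi_\Gamma(z-\Delta x)\,dz,\tag{8}$$
where $\Delta x=(x_i-x_0)_{1\le i\le k}$. Since $f$ grows at most exponentially, the integral converges locally uniformly for complex arguments near the real ones. Hence $F$ is real analytic on $\mathcal D\times\mathbb R^{k+1}$.

Write $\partial_i=\partial/\partial x_i$. By homogeneity, $\sum_i\partial_iF=F$. Regard the $\Gamma_{ij}$, $i<j$, as coordinates on $\mathcal D$, and put $D_{ij}=D_{ji}=-2\,\partial/\partial\Gamma_{ij}$. Then
$$D_{ij}F=\partial_i\partial_jF,\qquad i\ne j.\tag{9}$$
This is a version of the identity of Plackett (1954). By (1), it holds with $e^{p^\top x}$ in place of $f$. Taking $p_1,\dots,p_k$ imaginary and inverting the Fourier transform shows that the kernel in (8) satisfies it, and so does $F$.

Let $\mathcal P$ be the ring of real polynomials in $p_0,\dots,p_k$ modulo the relation $\sum_ip_i=1$. For $P\in\mathcal P$, define the analytic function
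$$\langle P\rangle(\Gamma)=P(\partial)F(\Gamma,0).$$
By (9),
$$D_{ij}\langle P\rangle=\langle p_ip_jP\rangle,\qquad i\neq j.\tag{10}$$
Derivatives of $f$ are understood in the sense of distributions.

**Lemma A.1.** *If $\langle Pp_m\rangle=0$ on $\mathcal D$ for $m=0,\dots,k$, then $P(\partial)f=0$.*

*Proof.* Let $\mathcal B\subset\mathcal P$ be the algebra generated by $1$ and the products $p_ip_j$, $i\ne j$. The space $\sum_m\mathcal Bp_m$ contains $\mathcal B$, since $\sum_mp_m=1$. It is closed under multiplication by each $p_i$, because $p_ip_m\in\mathcal B$ for $m\ne i$ and
$$p_i^2=p_i-\sum_{j\ne i}p_ip_j.\tag{11}$$
Hence it equals $\mathcal P$.

The assumption and (10) now give $\langle PR\rangle=0$ for all $R\in\mathcal P$. Thus, for each $\Gamma$, the analytic function $P(\partial)F(\Gamma,\cdot)$ has zero Taylor series and vanishes. As $\varepsilon\downarrow0$, we have $F(\varepsilon\Gamma,\cdot)\to f$ locally in $L_1$, which proves the claim. ∎

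**Lemma A.2.** *Let $f\in\mathcal H$ satisfy $\partial_i\partial_j\partial_lf=0$ for all distinct $i,j,l$. Then $f$ is a sum of pair terms. If $\partial_i\partial_jf=0$ for all distinct $i,j\ge1$, only the pairs $(0,i)$ are needed.*

*Proof.* Let $E_i$ average over $x_i\in[-1,0]$. Then $(1-E_i)(1-E_j)(1-E_l)f=0$ for distinct $i,j,l$. This is clear for smooth functions and follows in general by mollification. Expanding $\prod_i\{E_i+(1-E_i)\}f$, as in the decomposition of Hoeffding (1948), we obtain
$$f=\sum_{i<j}h_{ij}(x_i,x_j),\qquad |h_{ij}|\le C(1+e^{x_i}+e^{x_j}).$$
Under the stronger assumption, the same argument allows $h_{ij}=0$ for $i\ge1$.

It remains to make the summands homogeneous. For $T\geq1$, the functions
$$h^T_{ij}(x_i,x_j)=\frac1T\int_0^Te^{-u}h_{ij}(x_i+u,x_j+u)\,du$$
still sum to $f$ and are bounded by $C(T^{-1}+e^{x_i}+e^{x_j})$. Moreover,
$$(\partial_i+\partial_j-1)h_{ij}^T=T^{-1}\{e^{-T}h_{ij}(x_i+T,x_j+T)-h_{ij}(x_i,x_j)\}\to0$$
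locally uniformly as $T\to\infty$. Along a subsequence, all $h_{ij}^T$ converge weak-* on compact sets. The limits sum to $f$, are bounded by $C(e^{x_i}+e^{x_j})$, and are annihilated by $\partial_i+\partial_j-1$. They are therefore pair terms. ∎

**Proof of Proposition 3.1.** Let $f$ be the profile of $A$. Then $F(\Gamma,x)=\mu_\Gamma(A-x)>0$. Put $L=\log F$. Its gradient at $x=0$ is the vector $q$ in (5). Denote its higher derivatives at $x=0$ by $\kappa_{ij}$, $\kappa_{ijl}$, and so on. In particular,
$$q_i=\langle p_i\rangle/\langle1\rangle,\qquad \kappa_{ij}=\langle p_ip_j\rangle/\langle1\rangle-q_iq_j.$$

Differentiating (8) shows that $Q_{A,\Gamma}$ has mean and covariance
$$M+\Sigma\,(q_i)_{1\le i\le k},\qquad \Sigma+\Sigma\,(\kappa_{ij})_{1\le i,j\le k}\,\Sigma.\tag{12}$$
By (2), we also have $\int\nabla_\Gamma\log\phi_\Gamma\,dQ_{A,\Gamma}=\nabla_\Gamma\log\langle1\rangle$. Using (10) and $\sum_{j=0}^k\kappa_{ij}=0$, we find that Fisher consistency at $\Gamma$ implies the following equations at $\Gamma$:
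$$\text{likelihood:}\qquad \langle p_ip_j\rangle=0\quad\text{for all } i\ne j,\tag{L}$$
$$\text{variance:}\qquad \langle1\rangle\langle p_ip_j\rangle=\langle p_i\rangle\langle p_j\rangle\quad\text{for all } i,j,\tag{V}$$
$$\text{mean:}\qquad \langle p_i\rangle=0\quad\text{for all } i\ge1.\tag{M}$$
By analyticity, each system holds either on a null set or on all of $\mathcal D$.

If (V) or (M) holds everywhere, the corresponding validity follows from (12). If (L) holds everywhere, then $\mu_\Gamma(A)=\langle1\rangle$ is constant. In that case $\int\log(\phi_\Gamma/\phi_{\Gamma'})\,dQ_{A,\Gamma}$ is the Kullback-Leibler divergence between $Q_{A,\Gamma}$ and $Q_{A,\Gamma'}$. It is positive for $\Gamma'\ne\Gamma$, since distinct Gaussian densities agree only on a null set. Hence $A$ is valid. ∎

This proof also shows that validity is equivalent to (L), (V) or (M), respectively, holding on all of $\mathcal D$.

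**Proof of Theorem 3.2.** Odd pair terms have expectation zero by (3).

Conversely, let $\langle1\rangle=0$. Then (L) holds by (10). Let $i,j,l$ be distinct and let $m$ be arbitrary. After permuting $i,j,l$ we may assume $m\ne l$, and then
$$\langle p_ip_jp_lp_m\rangle=D_{ij}\langle p_lp_m\rangle=0 .$$
Lemma A.1 gives $\partial_i\partial_j\partial_lf=0$. By Lemma A.2, $f=\sum_{i<j}[g_{ij}]_{ij}$.

By (3), the expectation of $[g_{ij}]_{ij}(W)$ depends on $\Gamma_{ij}$ only. These expectations sum to zero on the open cone $\mathcal D$. Hence each is a constant $c_{ij}$, and $\sum_{i<j}c_{ij}=0$. That is,
$$\int g_{ij}\,n_\tau\,dz=c_{ij}e^{\tau/8}=c_{ij}\int\cosh(z/2)\,n_\tau(z)\,dz,\qquad\tau>0.$$
By uniqueness of the Laplace transform in the variable $z^2$, the even part of $g_{ij}$ is $c_{ij}\cosh(z/2)$. The even parts thus contribute $\frac12\sum_{i<j}c_{ij}(e^{x_i}+e^{x_j})$ to $f$. The coefficients of this expression sum to zero, so it is a combination of the odd terms $e^{x_j}-e^{x_i}$. ∎

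**Proof of Corollary 3.3.** The map $f\mapsto f(\log\omega)$ identifies $\mathcal H$ with $L_\infty$ of the simplex. The integral of $f(\log\omega)$ against a Hüsler-Reiss spectral density is $\mathbb Ef(W)$. By the Hahn-Banach theorem and Theorem 3.2, a spectral density lies in the closed span if and only if it annihilates all odd pair terms.

On the simplex, these are the functions $(\omega_i+\omega_j)\chi\{\omega_i/(\omega_i+\omega_j)\}$ with $\chi$ bounded and $\chi(1-w)=-\chi(w)$. A density annihilates them if and only if each of its bivariate spectral measures is symmetric. ∎

**Proof of Theorem 3.4.** The first two statements are both equivalent to (L). The third implies the second by (1) and (3). If $\mu_\Gamma(A)=(k+1)c$ for all $\Gamma$, apply Theorem 3.2 to $f-c\sum_ie^{x_i}$. ∎

**Proof of Proposition 3.5.** Since $\mu_\Gamma(A)$ is constant,
$$I_A(\Gamma)=-\int\nabla^2_\Gamma\log\phi_\Gamma\,dQ_{A,\Gamma}.$$
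The integrand is a quadratic polynomial in $z$. By (12), $I_A(\Gamma)$ is therefore a linear function of the numbers $\langle P\rangle/\langle1\rangle$ with $\deg P\le2$, and its coefficients do not depend on $A$.

Let $e_i$ be the $i$-th unit vector. For these polynomials, (L) and (11) give $\langle P\rangle/\langle1\rangle=\sum_iq_iP(e_i)$. For the set $\{x_i>0\}$ the same ratio equals $P(e_i)$. This proves the formula. If $f$ is non-decreasing, so is $F(\Gamma,\cdot)$, and hence $q_i\ge0$. ∎

**Proof of Theorem 3.6.** If $f=ce^{v^\top x}$, then $L$ is affine in $x$ and (V) holds. If $f=[g]_{ij}$, then by (3) condition (V) means that $(\log g*n_\tau)''(0)=0$ for all $\tau>0$. The function $g*n_\tau$ and its first two derivatives take the values $a$, $b$ and $2a'$ at zero. So the condition reads $2aa'=b^2$.

It remains to show that (V) forces $f$ to be an exponential or a single pair term. We first note that, under (V),
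$$q_i\text{ constant on }\mathcal D\quad\Longrightarrow\quad\partial_if=q_if.\tag{13}$$
Indeed, $\langle(p_i-q_i)p_m\rangle=\langle1\rangle\kappa_{im}=0$ for all $m$, and Lemma A.1 applies.

If the whole vector $q$ is constant, (13) gives $f=ce^{q^\top x}$. Letting $x_i\to-\infty$ in the growth bound shows that $q_i\ge0$. This is the first case of the theorem.

Now suppose that $q$ is not constant. Put $D_{ii}=-\sum_{j\ne i}D_{ij}$. From (9) and $\sum_j\partial_jF=F$ we get, for all $i$ and $j$,
$$D_{ij}L=\partial_i\partial_jL+\partial_iL\,\partial_jL-\delta_{ij}\,\partial_iL .$$
Apply $\partial_l$ and $\partial_l\partial_m$ to this equation and set $x=0$. Since the second derivatives $\kappa_{ij}$ vanish identically on $\mathcal D$, we obtain
$$D_{ij}q_l=\kappa_{ijl},\tag{14}$$
$$(\delta_{ij}-q_j)\,\kappa_{ilm}=\kappa_{ijlm}+q_i\kappa_{jlm}.\tag{15}$$

The analytic functions on the connected set $\mathcal D$ form an integral domain. We work over its field of fractions $\mathbb K$. Let $v_i=e_i-q$ and $K_i=(\kappa_{ilm})_{l,m}$. As $q$ is not constant, $v_i\ne0$ for every $i$.

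The right-hand side of (15) is symmetric in $j$ and $l$, so
$$(v_i)_j\,(K_i)_{lm}=(v_i)_l\,(K_i)_{jm}.$$
Every column of $K_i$ is therefore a multiple of $v_i$. Write $K_i=v_iw_i^\top$ with $w_i\in\mathbb K^{k+1}$, and put $w=\sum_iw_i$. The identity $\sum_i\partial_iL=1$ implies
$$0=\sum_iK_i=\sum_ie_iw_i^\top-qw^\top .$$
Comparing rows gives $w_i=q_iw$, and hence
$$K_i=q_i\,(e_i-q)\,w^\top .$$

We have $w\ne0$, since otherwise (14) would make $q$ constant. The matrix $K_i$ is symmetric. So, whenever $q_i\ne0$ in $\mathbb K$, the point $e_i$ lies on the line $q+\mathbb Kw$. No line contains three of the points $e_0,\dots,e_k$. Hence all but at most two of the functions $q_i$ vanish identically. By (13), $f$ depends on two coordinates only, and so it is a pair term. ∎

**Proof of Proposition 3.7.** The prescribed odd part gives $b(\tau)=\int\xi e^{-\xi^2\tau/2}\,\nu(d\xi)$. Put
$$B(\tau)=\int_\tau^\infty b(u)^2\,du=\iint\frac{2\xi\eta}{\xi^2+\eta^2}\,e^{-(\xi^2+\eta^2)\tau/2}\,\nu(d\xi)\,\nu(d\eta).$$
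This is the Laplace transform of a signed measure with total variation at most $\|\nu\|^2$. The binomial series, applied to convolution powers of that measure, yields
$$\sqrt{1-B(\tau)}=1+\int e^{-\lambda\tau}\,\pi(d\lambda),\qquad\|\pi\|\le1-\sqrt{1-\|\nu\|^2},$$
for a signed measure $\pi$ on $(0,\infty)$. Define
$$g(z)=1+\int\cos(\sqrt{2\lambda}\,z)\,\pi(d\lambda)+\int\sin(\xi z)\,\nu(d\xi).$$
Then $g$ is bounded and $g\ge\sqrt{1-\|\nu\|^2}-\|\nu\|>0$. Moreover, $a=\sqrt{1-B}$, so $(a^2)'=b^2$. ∎

**Proof of Theorem 3.8.** Assume (M), and let $i,j\ge1$ be distinct. By (10),
$$\langle p_ip_jp_m\rangle=D_{ij}\langle p_m\rangle=0\quad(m\ge1),\qquad \langle p_ip_jp_0\rangle=D_{0i}\langle p_j\rangle=0 .$$
Lemmas A.1 and A.2 give $f=\sum_{i\geq1}[g_i]_{0i}$.

For any $f$ of this form, (3) yields
$$\langle p_i\rangle=e^{-\tau/8}\int\Big(\frac12+\frac z\tau\Big)g_i(z)\,n_\tau(z)\,dz,\qquad\tau=\Gamma_{0i}.$$
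Let $\psi_i$ be the odd part of $g_i$, and let $G_i$ be the odd primitive of its even part. After integration by parts, the integral equals
$$\frac1\tau\int z\,\{\psi_i(z)+G_i(z)/2\}\,n_\tau(z)\,dz.$$
The integrand is even. By uniqueness of the Laplace transform, the integral vanishes for all $\tau>0$ if and only if $G_i=-2\psi_i$, that is, $g_i=\psi_i-2\psi_i'$. The growth bound is inherited from $g_i$. This proves both directions. ∎

**Proof of Corollary 3.9.**

1. Conditions (L) and (V) give $q_iq_j=0$ for $i\ne j$. By analyticity and $\sum_iq_i=1$, we have $q=e_i$ for some $i$. Conditions (M) and (V) give $q=e_0$. In both cases (13) determines $f$. Conditions (L) and (M), together with (11), give $\langle p_ip_m\rangle=0$ for all $i\ge1$ and all $m$. Lemma A.1 then yields $f=ce^{x_0}$. The converse follows from Theorems 3.4 and 3.6.

2. Averaging over permutations annihilates odd pair terms, so the first claim follows from Theorem 3.4. For $k\ge2$, a symmetric profile cannot depend on two coordinates only, so the second claim follows from Theorem 3.6. For $k=1$, symmetry gives $q=(1/2,1/2)$, and (13) applies.

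3. The assumption implies $f(x)\le Ce^{\min_ix_i}$. Let $k\ge2$ and suppose that $A$ is valid for one of the estimators. No geometric mean satisfies this bound, so $f$ is a sum of pair terms. Hence $(1-T_0)(1-T_1)(1-T_2)f=0$, where $T_i$ shifts $x_i$ by $-u$. As $u\to\infty$, all shifted terms tend to zero. Thus $f=0$, a contradiction.

   For $k=1$, we have $f=[g]_{01}$ with $0\le g(z)\le Ce^{-|z|/2}$. The density of $Q_{A,\Gamma}$ is proportional to $g(z)e^{-z^2/(2\tau)}$, where $\tau=\Gamma_{01}$. Its first two moments stay bounded as $\tau\to\infty$. But the three estimators require second moment $\tau+\tau^2/4$, variance $\tau$ and mean $-\tau/2$, respectively. ∎

**Proof of Theorem 3.10.** Write $\Gamma^{(\alpha)}=(d_{ij}^\alpha)$, which lies in $\mathcal D$ for $\alpha\in(0,2)$.

*Condition 1.* For distinct distances, the functions $\alpha\mapsto d_{ij}^\alpha$ are linearly independent. So the matrices $\Gamma^{(\alpha)}$ span the space of symmetric matrices with zero diagonal, and the convex cone they generate has non-empty interior. Proposition 3.1 applies.

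*Condition 2.* By analyticity in $(\alpha,s)$, one of the following holds at all matrices $\varepsilon\Gamma^{(\alpha)}$ with $\varepsilon>0$ and $\alpha\in(0,2)$: the system (V), the system (M), or the equation $\langle1\rangle=c$ for a constant $c$. The last case covers both versions of the likelihood estimator, since either forces the gradient of $\mu_\Gamma(A)$ with respect to $(\alpha,s)$ to vanish.

Define formal power series in the variables $\Gamma_{ij}$ by
$$\tilde F=\exp\Big(-\frac12\sum_{i<j}\Gamma_{ij}\partial_i\partial_j\Big)f,\qquad \langle P\rangle^\sim=P(\partial)\tilde F\big|_{x=0}.$$
For fixed $\Gamma\in\mathcal D$, the series $\langle P\rangle^\sim(\varepsilon\Gamma)$ is the asymptotic expansion of $\langle P\rangle(\varepsilon\Gamma)$ as $\varepsilon\downarrow0$. To see this, multiply $f$ by a smooth, compactly supported function of $\Delta x$ that equals one near zero. For the product, the expansion follows from (9) and Taylor's formula. By (8) and the Gaussian tails, the remaining part of $f$ contributes $O(\varepsilon^n)$ for every $n$.

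Insert these series into the equations above. Each homogeneous component of the difference of the two sides is a polynomial that vanishes at all $\Gamma^{(\alpha)}$. By genericity, distinct monomials of the same degree become distinct exponential functions of $\alpha$. These are linearly independent, so every component is zero. Hence (V), (M) or (L), respectively, holds for the formal series.

The algebraic arguments above apply to these series. They form an integral domain and satisfy (9) and (10), and a series annihilated by all $D_{ij}$ is constant. The logarithm of $\tilde F$ is defined, since $f>0$. Lemma A.1 also remains true. If $\langle PR\rangle^\sim=0$ for all $R\in\mathcal P$, the constant terms show that the analytic function $P(\partial)f$ has zero Taylor series at the origin, and so it vanishes. We treat the three cases in turn.

In case (V), the proof of Theorem 3.6 shows that $f$ is a geometric mean or a single pair term $[g]_{ij}$. A geometric mean is valid. For a pair term, the original system (V) depends on $\Gamma_{ij}$ only. This entry takes all positive values in the model (7), so (V) holds on $\mathcal D$.

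In case (M), the proof of Theorem 3.8 shows that $f=\sum_i[g_i]_{0i}$. Then $\langle p_i\rangle$ depends on $\Gamma_{0i}$ only for $i\geq1$, and the same argument applies.

In case (L), the proof of Theorem 3.2 shows that $f=\sum_{i<j}[g_{ij}]_{ij}$. We have
$$\partial_i\partial_jf=e^{(x_i+x_j)/2}\,h(x_j-x_i),\qquad h=g_{ij}/4-g_{ij}'',$$
so $h$ is analytic. The constant terms of the identities $\langle(p_ip_j)^{n+1}\rangle^\sim=0$ give $(1/4-d^2/dz^2)^nh(0)=0$ for all $n\ge0$. Thus all even derivatives of $h$ vanish at zero, and $h$ is odd. The even part of $g_{ij}$ therefore solves $g''=g/4$ and is a multiple of $\cosh(z/2)$. By (3), $\mathbb Ef(W)$ is constant on $\mathcal D$, and Theorem 3.4 shows that $A$ is valid. ∎

## References

Carr, P. and R. Lee (2009). Put-call symmetry: extensions and applications. *Math. Finance* 19, 523–560.

Coles, S. G. and J. A. Tawn (1991). Modelling extreme multivariate events. *J. R. Stat. Soc. Ser. B* 53, 377–392.

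de Fondeville, R. and A. C. Davison (2018). High-dimensional peaks-over-threshold inference. *Biometrika* 105, 575–592.

Dombry, C. and M. Ribatet (2015). Functional regular variations, Pareto processes and peaks over threshold. *Stat. Interface* 8, 9–17.

Engelke, S., A. Malinowski, Z. Kabluchko, and M. Schlather (2015). Estimation of Hüsler-Reiss distributions and Brown-Resnick processes. *J. R. Stat. Soc. Ser. B* 77, 239–265. arXiv:1207.6886.

Engelke, S. and S. Volgushev (2022). Structure learning for extremal tree models. *J. R. Stat. Soc. Ser. B* 84, 2055–2087.

Hentschel, M., F. Röttger, J. Segers, and S. Engelke (2026). Directional variograms for multivariate extremes. arXiv:2607.03290.

Ho, Z. W. O. and C. Dombry (2019). Simple models for multivariate regular variation and the Hüsler-Reiss Pareto distribution. *J. Multivariate Anal.* 173, 525–550.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

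Huser, R., A. C. Davison, and M. G. Genton (2016). Likelihood estimators for multivariate extremes. *Extremes* 19, 79–103.

Hüsler, J. and R.-D. Reiss (1989). Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* 7, 283–286.

Kabluchko, Z., M. Schlather, and L. de Haan (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37, 2042–2065.

Lehmann, E. L. and H. Scheffé (1950). Completeness, similar regions, and unbiased estimation. I. *Sankhyā* 10, 305–340.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. Providence: American Mathematical Society.

Molchanov, I. and M. Schmutz (2011). Exchangeability-type properties of asset prices. *Adv. in Appl. Probab.* 43, 666–687.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Rootzén, H. and N. Tajvidi (2006). Multivariate generalized Pareto distributions. *Bernoulli* 12, 917–930.

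Wadsworth, J. L. and J. A. Tawn (2014). Efficient inference for spatial extreme value processes associated to log-Gaussian random functions. *Biometrika* 101, 1–15.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* 29, 1028–1045.
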